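\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fH}{f_{\mathcal{H}}}
\newcommand{\dt}{d_{\tilde{\tau}}}
\newcommand{\be}{\mathbf{e}}

\title{Random Fourier Features in Classification:\\ A Counterexample and an Elementary Proof of the Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of \citet{li2021sharp}, which bounds the excess risk of random Fourier features with a Lipschitz loss by $2MR\lambda^r+O(1/\sqrt n)$ under a regularity condition of order $r\in[1/2,1]$. The theorem cannot be proved at full strength, because it is false for every $r>1/2$. We give a counterexample with the Gaussian kernel and the hinge loss, for both plain and leverage score sampling. The correct power of $\lambda$ is $1/2$. We prove this corrected bound by an elementary argument, keeping the original sampling distributions, number of features and leading constant, for failure probabilities up to $1/10$. Earlier proofs quote an operator Bernstein inequality. Ours expands one exponential in a power series and applies the triangle inequality. Finally, for smooth convex losses such as the logistic loss, we show that $O(\sqrt n\log n)$ plain features do give the $O(1/\sqrt n)$ learning rate.
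\end{abstract}

\section{Introduction}
A kernel classifier trained on $n$ examples works with an $n\times n$ Gram matrix. The random Fourier features (RFFs) of \citet{rahimi2007random} replace it by an $n\times s$ feature matrix, and the basic theoretical problem is to decide how small $s$ may be.

For Lipschitz losses, \citet{rahimi2009weighted} obtain the $O(1/\sqrt n)$ learning rate with $s$ of order $n$. \citet{bach2017equivalence} shows that leverage score sampling reduces $s$ to the effective dimension, up to a logarithm, and \citet{sun2018but} and \citet{li2021towards} develop this approach further. For the squared loss, \citet{rudi2017generalization} need only $O(\sqrt n\log n)$ features, without any reweighting. Theorem~1 of \citet{li2021sharp} asserts the same saving for every Lipschitz loss, provided that the target function is regular enough. Its proof follows that of Bach and rests on an operator Bernstein inequality.

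Our starting question was whether this theorem has a simpler proof. It turns out that part of the statement is false, and that the rest can be proved by elementary means. The contributions are as follows.
\begin{itemize}
\item Theorem~\ref{thm:main} proves the bound with $\lambda^{1/2}$ in place of $\lambda^r$. A bound of this form is due to \citet{bach2017equivalence}, so the contribution is the proof. It quotes no matrix concentration inequality and uses neither Lieb's theorem nor the Golden--Thompson inequality.
\item Theorem~\ref{thm:lower} shows that the power $1/2$ cannot be raised, which refutes the original statement for all $r>1/2$. Moreover, on one fixed problem with $r=1$, plain RFFs with the hinge loss need $\Omega(n/\log^4 n)$ features to reach the $O(1/\sqrt n)$ rate.
\item Theorem~\ref{thm:smooth} recovers the $O(\sqrt n\log n)$ feature count for logistic regression. The saving comes from the smoothness of the loss and already holds at $r=1/2$.
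\end{itemize}

\section{Background}
\subsection{Supervised Learning with Kernels}
Let $(x_i,y_i)_{i=1}^n$ be an i.i.d.\ sample from a distribution $P$ on $\mathcal X\times\{-1,1\}$ with marginal $P_x$. We assume that $L_2(P_x)$ is separable. For a loss $l\ge0$ we write $l_f=l(y,f(x))$, and we denote its population and sample means by $\E[l_f]$ and $\E_n[l_f]$. Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$, and suppose that $\fH$ minimizes $\E[l_f]$ over $\mathcal H$. The excess risk of a function $f$ is
\[
\cE(f)=\E[l_f]-\E[l_{\fH}].
\]

\subsection{Random Fourier Features}
We consider kernels of the form
\begin{equation}\label{eq:kernel}
k(x,x')=\int_{\mathcal V}\psi(v,x)\psi(v,x')\,p(v)\,dv,
\end{equation}
where $p$ is a probability density with respect to a reference measure $dv$. Draw $v_1,\dots,v_s$ i.i.d.\ from a density $q$, independently of the data, and put
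\[
\psi_i=\sqrt{p(v_i)/q(v_i)}\;\psi(v_i,\cdot),\qquad
\phi=s^{-1/2}(\psi_1,\dots,\psi_s)^\top,\qquad
\Psi_s\beta=\phi^\top\beta\quad(\beta\in\R^s).
\]

\subsection{Integral Operator \& Leverage Score Sampling}
The operator $Lf=\int k(x,\cdot)f(x)\,dP_x(x)$ on $L_2(P_x)$ is positive semidefinite, and we assume $L\ne0$. If $|\psi|\le\kappa$, then $\|L\|\le\Tr L\le\kappa^2$. The random counterpart of $L$ is $L_s=\Psi_s\Psi_s^*=\frac1s\sum_i\psi_i\otimes\psi_i$. For $\lambda>0$, the leverage score and the effective dimension are
\[
\tau_\lambda(v)=p(v)\big\langle\psi(v,\cdot),(L+\lambda I)^{-1}\psi(v,\cdot)\big\rangle,
\qquad
d(\lambda)=\int\tau_\lambda(v)\,dv=\Tr\big[L(L+\lambda I)^{-1}\big].
\]
We call $q$ \emph{admissible at level $\lambda$} if $q=\tilde\tau/\dt$, where $\tilde\tau\ge\tau_\lambda$ almost everywhere and $\dt=\int\tilde\tau(v)\,dv<\infty$. In particular $\dt\ge d(\lambda)$. The two main examples are \emph{plain RFF}, with $q=p$ and $\dt=\kappa^2/\lambda$, and \emph{leverage weighted RFF}, with $q=\tau_\lambda/d(\lambda)$ and $\dt=d(\lambda)$.

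\section{Main Results}
We first state the corrected bound, then show that the correction is necessary, and finally turn to smooth losses. The theorems are proved in the appendix.

\subsection{$O(1/\sqrt n)$ Learning Rate}
The assumptions are those of \citet{li2021sharp}.
\begin{itemize}
\item[A.1] Eq.~\eqref{eq:kernel} holds with $\psi$ continuous and $|\psi|\le\kappa$.
\item[A.2] For each $y$, the function $l(y,\cdot)$ is $M$-Lipschitz.
\item[A.3] $\fH=L^rg$ for some $r\in[1/2,1]$ and some $g$ with $\|g\|_{L_2(P_x)}\le R$.
\end{itemize}
Put $R_0=\kappa^{2r-1}R$, so that $R_0=R$ when $r=1/2$. We study a penalized and a constrained estimator:
\begin{align*}
\tilde f^\lambda&=\Psi_s\tilde\beta^\lambda, &\tilde\beta^\lambda&\in\argmin_{\beta\in\R^s}\ \E_n[l_{\Psi_s\beta}]+\lambda\|\beta\|^2,\\
\tilde f^c&=\Psi_s\tilde\beta^c, &\tilde\beta^c&\in\argmin_{\|\beta\|\le2R_0}\ \E_n[l_{\Psi_s\beta}].
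\end{align*}
Theorem~1 of \citet{li2021sharp} asserts that, if $q$ is admissible at level $\lambda$ and
\begin{equation}\label{eq:count}
s\ge12\,\dt\log\frac{d(\lambda)}{\delta},
\end{equation}
then with probability at least $1-\delta$
\begin{equation}\label{eq:claim}
\cE(\tilde f^\lambda)\le2MR\lambda^r+O(1/\sqrt n).
\end{equation}
That statement names the penalized estimator, while its proof treats a norm-constrained one. We therefore cover both.

\begin{theorem}\label{thm:main}
Assume A.1--A.3. Let $q$ be admissible at level $\lambda$, let $0<\delta\le1/10$, and let $s\ge1$ satisfy \eqref{eq:count}. Set $\bar\kappa=\kappa$ if $q=p$ and $\bar\kappa=\kappa\sqrt{6/\delta}$ otherwise, and define
\[
\varepsilon_n=\frac{M\bar\kappa\,\big(2+\sqrt{2\log(6/\delta)}\big)}{\sqrt n}.
\]
Each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] $\cE(\tilde f^c)\le2MR_0\sqrt\lambda+4R_0\varepsilon_n$.
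\item[(b)] $\cE(\tilde f^\lambda)\le2MR_0\sqrt\lambda+(2R_0+M\bar\kappa/\lambda)\,\varepsilon_n$, provided that $4R_0\sqrt\lambda\le M$.
\end{itemize}
\end{theorem}

At $r=1/2$ these bounds have the form \eqref{eq:claim}.\footnote{Some restriction on $\delta$ is necessary. Let $\mathcal X$ be one point, $y=1$, $l(y,t)=|y-t|$ and $L=9\lambda$, and let $\psi$ vanish with $p$-probability $0.95$. For $\delta=d(\lambda)=0.9$, condition \eqref{eq:count} allows a single plain feature. The excess risk is then $1$ with probability at least $0.95$, whereas $2MR\sqrt\lambda=2/3$.} The loss need not be convex. The second term depends on $\lambda$ in (b) but not in (a), so we use (a) to derive learning rates.

\begin{cor}\label{cor:rates}
Assume A.1--A.3 and fix $\delta\le1/10$. With probability at least $1-\delta$, the estimator $\tilde f^c$ attains the $O(1/\sqrt n)$ rate with $O(n\log n)$ plain features, or with $12\,d(1/n)\log(d(1/n)/\delta)$ leverage weighted features. It satisfies the bound in \eqref{eq:claim} for every $r$ if admissibility and \eqref{eq:count} are imposed at level $\lambda'=\kappa^{2-4r}\lambda^{2r}$ instead of $\lambda$.
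\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:main}(a) at the levels $1/n$ and $\lambda'$, and note that $R_0\sqrt{\lambda'}=R\lambda^r$.
\end{proof}

\subsubsection{Comparison with Existing Proofs}
The closest earlier argument, and the simplest we know for general $q$, is that of \citet[Proposition~1 and Section~4.5]{bach2017equivalence}. It compares $L_s$ with $L$, approximates the target by ridge regression on the features, and ends with a Rademacher bound. We keep this outline and Bach's ridge approximant.

The difficulty lies in the first step. There \citet{bach2017equivalence}, \citet{li2021towards} and \citet{li2021sharp} quote a Bernstein inequality with intrinsic dimension \citep[see][]{hsu2012tail,tropp2015introduction,minsker2017some}. Operator concentration also underlies the recent approximation bounds of \citet{ming2026spectral}. The standard proofs of such inequalities bound the expected \emph{trace} of an exponential. To do so they use the Golden--Thompson inequality \citep{ahlswede2002strong,oliveira2010sums} or Lieb's concavity theorem \citep{tropp2012user}. Further arguments then remove the ambient dimension and pass from matrices to operators.

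We keep the exponential moment method of Ahlswede and Winter, but bound the \emph{operator norm} of the expected exponential. In its power series, a factor that occurs exactly once is replaced by its mean, and every other factor is bounded by one (Lemma~\ref{lma:words}). This works directly in Hilbert space and needs no variance computation. Testing the result against $L(L+\lambda I)^{-1}$ then produces the factor $d(\lambda)$ (Lemma~\ref{lma:operator}).

The resulting tail has the familiar matrix Chernoff form \citep{tropp2012user}, and isolating indices that occur once is a classical device of the moment method. We have not seen this derivation elsewhere.

\subsection{Failure of the Bound for $r>1/2$}
For even $N$, let $\mathsf P_N$ be the following problem. The input is uniform on the standard basis $\mathcal X=\{\be_1,\dots,\be_N\}$ of $\R^N$, and $P(y=1\mid x)=3/4$. The loss is the hinge loss $l(y,t)=(1-yt)_+$. The kernel is $k(x,x')=e^{-\|x-x'\|^2/2}$, with the usual features
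\[
\psi\big((w,b),x\big)=\sqrt2\cos(w^\top x+b),\qquad p=\mathcal N(0,I_N)\otimes\mathrm{Unif}[0,2\pi].
\]
The conditional risk $C(t)=\frac34(1-t)_++\frac14(1+t)_+$ has slopes $-\frac34,-\frac12,\frac14$, with breaks at $\pm1$. Hence
\begin{equation}\label{eq:kink}
C(t)-C(1)\ge|t-1|/4 .
\end{equation}
The constant function $1$ is an eigenfunction of $L$ with eigenvalue $(1+(N-1)/e)/N\in[1/e,1]$, so it belongs to $\mathcal H$. Thus $\fH=1$, and A.1--A.3 hold for every $r\in[1/2,1]$ with $\kappa=\sqrt2$, $M=1$ and $R=e$. These constants do not depend on $N$.

\begin{theorem}\label{thm:lower}
For all $s\ge1$, $\Lambda\ge1$ and $\eta\in(0,1)$, there is an even $N$ with the following property. If $s$ features for $\mathsf P_N$ are drawn from any density $q\le\Lambda p$, then with probability at least $1-\eta$
\[
\inf_{\beta\in\R^s}\cE(\Psi_s\beta)\ge\frac1{128\sqrt s}.
\]
\end{theorem}

The bound applies to the whole span of the features, whatever the estimator or the sample size.

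\begin{cor}\label{cor:false}
For every $r\in(1/2,1]$ and $\delta\in(0,1)$, the assertion that \eqref{eq:count} implies \eqref{eq:claim} is false, both for plain and for leverage weighted RFF. This remains so if the constant in $O(1/\sqrt n)$ may depend on everything except $n$.
\end{cor}
\begin{proof}
Let $\lambda\le1$. In $\mathsf P_N$ we have $\Tr L=1$, so $d(\lambda)\ge1/(1+\lambda)\ge1/2$. Also $\tau_\lambda\le2p/\lambda$. Both schemes therefore have $q\le(4/\lambda)p$ and $d(\lambda)\le\dt\le2/\lambda$. Hence
\[
s=\Big\lceil\frac{24}{\lambda}\log\frac{2}{\lambda\delta}\Big\rceil
\]
satisfies \eqref{eq:count} for every $N$. Since $r>1/2$, we can fix $\lambda$ so small that $1/(128\sqrt s)>2e\lambda^r=2MR\lambda^r$. Take $N$ from Theorem~\ref{thm:lower} with $\Lambda=4/\lambda$ and $\eta<1-\delta$. For all large $n$, the bound \eqref{eq:claim} then holds with probability at most $\eta$.
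\end{proof}

In this proof the problem depends on $\lambda$. The claimed learning rate also fails on a single problem.

\begin{cor}\label{cor:fixed}
There are a constant $c>0$ and a hinge loss problem satisfying A.1--A.3 with $r=1$ such that, for every $s\ge2$, plain RFF has $\inf_\beta\cE(\Psi_s\beta)\ge c/(\sqrt s\log^2s)$ with probability at least $1-1/s$.
\end{cor}
\begin{proof}
Use the same kernel and features on $\mathcal X=\{0,\be_1,\be_2,\dots\}\subset\ell_2$. Now $w$ is an i.i.d.\ standard Gaussian sequence, $dv$ is the law of $(w,b)$, and $p=1$. Give the origin mass $1/2$ and label $1$. Split the other points into blocks of sizes $N_1,N_2,\dots$, where $N_m$ is given by Theorem~\ref{thm:lower} for $(s,\Lambda,\eta)=(2^m,1,2^{-m})$. Spread mass $1/(2m(m+1))$ evenly over block $m$, and let $P(y=1\mid \be_j)=3/4$.

The function $\sqrt e\,k(0,\cdot)=L(2\sqrt e\,\mathbf 1_{\{0\}})$ equals $1$ at every $\be_j$ and has zero loss at the origin. It minimizes the conditional risk everywhere, so we may take it as $\fH$. Given $s$, let $m=\lceil\log_2s\rceil$ and add independent features until there are $2^m$ of them. This can only lower the infimum. By Theorem~\ref{thm:lower}, with probability at least $1-2^{-m}$, block $m$ alone contributes at least $2^{-m/2}/(256\,m(m+1))$ to the excess risk.
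\end{proof}

On this problem $\sqrt n\log n$ features give a rate no better than $n^{-1/4}$, up to logarithms, and the $O(1/\sqrt n)$ rate requires $s=\Omega(n/\log^4n)$.

\subsubsection{Comparison with Existing Results}
The faulty step in \citet{li2021sharp} is in the proof of Theorem~3 there. With $W=(L+\lambda I)^{-1/2}$ and $\Delta=W(L_s-L)W$, it passes from $\|\Delta\|\le1/2$ to
\[
\|\lambda W(I+\Delta)^{-1}W\fH\|\le2\|\lambda W^2\fH\|.
\]
This would follow if $\Delta$ commuted with $W$, which in general it does not. The valid bound $2\lambda\|W\|\,\|W\fH\|$ gives only the order $\sqrt\lambda$.

Theorem~\ref{thm:lower} is consistent with the analysis of plain features by \citet{sun2018but}, which gives the rate $n^{-1/3}$ with about $n^{2/3}$ features. For ridge regression, a related saturation at $r=1/2$ appears in the scaling laws of \citet{defilippis2024dimension}.

\subsection{Refined Bound for Smooth Losses}
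The counterexample uses the corner of the hinge loss, which makes the excess risk linear in the approximation error. For a smooth loss it is at most quadratic.

\begin{theorem}\label{thm:smooth}
In the setting of Theorem~\ref{thm:main}, suppose also that each $l(y,\cdot)$ is convex and has an $M'$-Lipschitz derivative. Then with probability at least $1-\delta$
\[
\cE(\tilde f^\lambda)\le\max\{2M',4\}\,R_0^2\,\lambda+\varepsilon_n^2/\lambda .
\]
\end{theorem}

The logistic loss has $M=1$ and $M'=1/4$. With $\lambda=n^{-1/2}$, penalized logistic regression therefore attains the $O(1/\sqrt n)$ rate with $O(\sqrt n\log n)$ plain features. This parallels the result of \citet{rudi2017generalization} for the squared loss. See \citet{wang2024optimal} for related rates for Lipschitz losses under other assumptions. Table~\ref{tab:summary} summarizes the feature counts.

\begin{table}[t]
\centering
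\begin{tabular}{lccc}
\toprule
\textsc{loss}&\textsc{claimed by li (2021)}&\textsc{sufficient}&\textsc{necessary in the worst case}\\
\midrule
hinge&$n^{1/(2r)}\log n$&$n\log n$ (Corollary~\ref{cor:rates})&$n/\log^4n$ (Corollary~\ref{cor:fixed})\\
logistic&$n^{1/(2r)}\log n$&$\sqrt n\log n$ (Theorem~\ref{thm:smooth})&not studied here\\
\bottomrule
\end{tabular}
\caption{Order of the number of plain features for the $O(1/\sqrt n)$ learning rate, with $r\in[1/2,1]$.}\label{tab:summary}
\end{table}

\section{Conclusion}
Under A.1--A.3 and the feature count \eqref{eq:count}, the approximation term for a general Lipschitz loss is $O(\sqrt\lambda)$, and no higher power of $\lambda$ is possible. For smooth convex losses it is $O(\lambda)$. Both upper bounds follow from one power series estimate.

Our lower bounds concern the hinge risk, which is the quantity in \eqref{eq:claim}, and not the misclassification probability. They use inputs of high or infinite dimension, so they leave room for better rates under further assumptions in a fixed dimension. We have not treated the fast rate result of \citet[Theorem~2]{li2021sharp}, whose proof relies on the same faulty step.

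\newpage
\appendix
\section{Notation}
Norms and inner products are Euclidean for vectors and those of $L_2(P_x)$ for functions. For operators, $\|\cdot\|$ is the operator norm, $A\preceq B$ means that $B-A$ is positive semidefinite, and $(u\otimes u)f=\langle u,f\rangle u$. Put $W=(L+\lambda I)^{-1/2}$. If $q$ is admissible at level $\lambda$, then
\begin{equation}\label{eq:basic}
\E[\psi_i\otimes\psi_i]=L,\qquad \|W\psi_i\|^2=\frac{\tau_\lambda(v_i)}{q(v_i)}\le\dt\quad\text{almost surely}.
\end{equation}
The first identity follows from \eqref{eq:kernel}, because $p(v)\psi(v,\cdot)=0$ in $L_2(P_x)$ for almost every $v$ with $q(v)=0$. By A.3 and $\|L\|\le\kappa^2$, we can also write $\fH=L^{1/2}g_0$, where $g_0=L^{r-1/2}g$ and $\|g_0\|\le R_0$.

\section{Approximation of $\fH$ by Random Features}
\begin{theorem}\label{thm:approx}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-2\delta/3$ the vector $\beta_0=\Psi_s^*(L_s+\lambda I)^{-1}\fH$ satisfies
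\begin{equation}\label{eq:approx}
\|\Psi_s\beta_0-\fH\|^2+\lambda\|\beta_0\|^2\le4\lambda R_0^2 .
\end{equation}
\end{theorem}
\begin{proof}
We first show that, with the stated probability,
\begin{equation}\label{eq:dom}
L\preceq4(L_s+\lambda I).
\end{equation}
If $d(\lambda)\le4/5$, then $\|L\|/(\|L\|+\lambda)\le4/5$, so $\|L\|\le4\lambda$ and \eqref{eq:dom} always holds. Otherwise $\dt>4/5$ and $\delta/d(\lambda)\le1/8$. Apply Lemma~\ref{lma:operator} below with $\epsilon=3/4$ and $K=5\dt/2$. Since $\epsilon^2/(2K)\ge1/(9\dt)$, condition \eqref{eq:count} shows that \eqref{eq:dom} fails with probability at most
\[
\tfrac43\,d(\lambda)\,e^{-s/(9\dt)}\le\tfrac43\,\delta\,\big(\delta/d(\lambda)\big)^{1/3}\le\tfrac23\,\delta .
\]

Now let $h=(L_s+\lambda I)^{-1}\fH$ and $Q=\langle h,(L_s+\lambda I)h\rangle$. We have $\fH-\Psi_s\beta_0=\lambda h$ and $\|\beta_0\|^2=\langle h,L_sh\rangle$, so the left side of \eqref{eq:approx} equals $\lambda Q$. Under \eqref{eq:dom},
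\[
Q=\langle h,\fH\rangle=\langle L^{1/2}h,g_0\rangle\le R_0\langle h,Lh\rangle^{1/2}\le2R_0\sqrt Q ,
\]
and hence $Q\le4R_0^2$.
\end{proof}

\section{Lower Bound on the Random Integral Operator}
The two lemmas of this section replace the operator Bernstein inequality.

\begin{lma}\label{lma:words}
Let $T_1,\dots,T_s$ be independent random operators with $\|T_i\|\le1$ and $\E T_i=(1-\gamma)I$, where $0\le\gamma\le1$. Then for all $\theta\ge0$
\[
\big\|\E\,e^{\theta(T_1+\dots+T_s)}\big\|\le(e^\theta-\theta\gamma)^s .
\]
\end{lma}
\begin{proof}
Expand the exponential into the absolutely convergent series
\[
\sum_{m\ge0}\frac{\theta^m}{m!}\sum_{i_1,\dots,i_m}T_{i_1}\cdots T_{i_m}.
\]
Consider a product in which the index $i$ occurs $m_i$ times. If $m_i=1$, then $T_i$ is independent of all other factors, so inside the expectation it may be replaced by $(1-\gamma)I$. The remaining factors have norm at most one. Thus the expectation of the product has norm at most $\prod_{i:\,m_i=1}(1-\gamma)$. There are $m!/(m_1!\cdots m_s!)$ products with given multiplicities, so the total is at most
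\[
\sum_{m_1,\dots,m_s\ge0}\ \prod_{i=1}^s\frac{\theta^{m_i}}{m_i!}\,(1-\gamma)^{\mathbf 1\{m_i=1\}}=(e^\theta-\theta\gamma)^s. \qedhere
\]
\end{proof}

\begin{lma}\label{lma:operator}
Assume A.1 and let $q$ be admissible at level $\lambda$. Let $0<\epsilon<1$ and $K\ge\max\{\dt+1,2\}$. Then $L_s+\lambda I\succeq(1-\epsilon)(L+\lambda I)$, except with probability at most
\[
\frac{d(\lambda)}{\epsilon}\exp\Big(-\frac{s\epsilon^2}{2K}\Big).
\]
\end{lma}
\begin{proof}
Define
\[
X_i=W(\psi_i\otimes\psi_i+\lambda I)W,\qquad X=\frac1s\sum_{i=1}^sX_i=W(L_s+\lambda I)W,\qquad A=WLW .
\]
By \eqref{eq:basic}, $\E X_i=I$ and $0\preceq X_i\preceq KI$. So Lemma~\ref{lma:words} applies to $T_i=I-\gamma X_i$ with $\gamma=2/K$. Take $\theta=\epsilon/2$ and $t=\theta\gamma s=\epsilon s/K$. Since $-tX=\theta\sum_iT_i-\theta sI$, we obtain
\[
\big\|\E\,e^{-tX}\big\|\le(1-\theta\gamma e^{-\theta})^s\le\exp(-te^{-\theta})\le e^{-t(1-\epsilon/2)} .
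\]
As $A\succeq0$ and $\Tr A=d(\lambda)$, the nonnegative random variable $Y=\Tr(Ae^{-tX})$ has $\E Y\le d(\lambda)\,e^{-t(1-\epsilon/2)}$.

Suppose that the claimed inequality fails, that is, $X\not\succeq(1-\epsilon)I$. The operator $X-I=W(L_s-L)W$ is compact, so $X$ has a unit eigenvector $u$ with eigenvalue $\sigma<1-\epsilon$. From $X\succeq\lambda W^2=I-A$ we get $\langle u,Au\rangle>\epsilon$. From $e^{-tX}\succeq e^{-t\sigma}\,u\otimes u$ we then get $Y\ge\epsilon\,e^{-t(1-\epsilon)}$. By Markov's inequality, this has probability at most $\epsilon^{-1}d(\lambda)\,e^{-t\epsilon/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
We have $\sup_x\|\phi(x)\|^2\le\frac{\kappa^2}{s}\sum_ip(v_i)/q(v_i)$. The right side equals $\kappa^2$ if $q=p$, and always has mean at most $\kappa^2$. Hence $\sup_x\|\phi(x)\|\le\bar\kappa$, except with probability at most $\delta/6$. Condition on features for which this bound and \eqref{eq:approx} both hold. This event has probability at least $1-5\delta/6$.

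Fix a center $\beta_1$ and a radius $\rho$ that do not depend on the data. By Lemma~\ref{lma:rade}, with probability at least $1-\delta/6$,
\begin{equation}\label{eq:dev}
\E[l_{\Psi_s\beta}-l_{\Psi_s\beta_1}]\le\E_n[l_{\Psi_s\beta}-l_{\Psi_s\beta_1}]+\rho\,\varepsilon_n
\qquad\text{whenever }\|\beta-\beta_1\|\le\rho .
\end{equation}
Put $a=\|\Psi_s\beta_0-\fH\|$ and $a_0=2R_0\sqrt\lambda$. By \eqref{eq:approx}, $a\le a_0$ and $\|\beta_0\|\le2R_0$. By A.2, $\cE(\Psi_s\beta_0)\le Ma$.

(a) Take $\beta_1=\beta_0$ and $\rho=4R_0$. Since $\beta_0$ is feasible, the empirical term in \eqref{eq:dev} is nonpositive at $\beta=\tilde\beta^c$. Thus $\cE(\tilde f^c)\le Ma_0+4R_0\varepsilon_n$.

(b) Comparing $\tilde\beta^\lambda$ with $0$ gives $\lambda\|\tilde\beta^\lambda\|^2\le M\bar\kappa\|\tilde\beta^\lambda\|$. So we may take $\beta_1=\beta_0$ and $\rho=2R_0+M\bar\kappa/\lambda$. Comparing $\tilde\beta^\lambda$ with $\beta_0$ shows that the empirical term in \eqref{eq:dev} is at most
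\[
\lambda\|\beta_0\|^2\le a_0^2-a^2\le2a_0(a_0-a)\le M(a_0-a).
\]
Adding $\cE(\Psi_s\beta_0)\le Ma$ gives $\cE(\tilde f^\lambda)\le Ma_0+\rho\,\varepsilon_n$.
\end{proof}

The proof in \citet{li2021sharp} uses the constraint radius $\sqrt2R$, which our argument also covers. Let $\delta\in(0,1)$ and $s\ge8\max\{\dt+1,2\}\log(3d(\lambda)/\delta)$. This condition follows from \eqref{eq:count} when $d(\lambda)\ge8$ and $\delta\le1/10$. Lemma~\ref{lma:operator} with $\epsilon=1/2$ then gives \eqref{eq:dom} and \eqref{eq:approx} with $2$ in place of $4$. Hence (a) holds for the radius $\sqrt2R_0$ as well.

\section{Proof of Theorem~\ref{thm:lower}}
Small coefficients cannot bring the function close to $1$, while larger ones make it vary from point to point.

\begin{proof}
An event has at most $\Lambda^s$ times as much probability under $q^{\otimes s}$ as under $p^{\otimes s}$, and the importance weights do not change the span of the features. It therefore suffices to treat $q=p$ with failure probability $\eta'=\eta\Lambda^{-s}$.

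Condition on the phases $b_1,\dots,b_s$. The vectors $\xi_j=(\cos(w_i^\top\be_j+b_i))_{i\le s}$, for $j\le N$, are then i.i.d.\ with independent coordinates in $[-1,1]$. Using $\E\cos(tG+b)=e^{-t^2/2}\cos b$ for a standard Gaussian $G$, we find that coordinate $i$ has variance
\[
\tfrac12(1-e^{-1})(1-e^{-1}\cos2b_i)\ge\tfrac12(1-e^{-1})^2>\tfrac16 .
\]
The differences $\zeta_j=\xi_{2j}-\xi_{2j-1}$, for $j\le N/2$, are thus i.i.d. Their coordinates are independent, centered, bounded by $2$, and of variance at least $1/3$. For a unit vector $\alpha$, the variable $Z=\alpha^\top\zeta_1$ has $\sigma^2:=\E Z^2\ge1/3$ and $\E Z^4\le3\sigma^4+4\sigma^2\le15\sigma^4$. H\"older's inequality gives
\[
\E|Z|\ge\frac{(\E Z^2)^{3/2}}{(\E Z^4)^{1/2}}\ge\frac1{\sqrt{45}}>\frac17 .
\]
Apply Lemma~\ref{lma:rade} to the sample $(\zeta_j)$, with the identity feature map, the loss $|t|$, $\beta_1=0$, $\rho=1$ and $B=2\sqrt s$. If $N$ is large enough in terms of $s$ and $\eta'$ alone, the deviation is at most $1/56$ with probability at least $1-\eta'$. On this event, by homogeneity,
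\begin{equation}\label{eq:spread}
\frac2N\sum_{j=1}^{N/2}|\alpha^\top\zeta_j|\ge\frac{\|\alpha\|}{8}\qquad\text{for all }\alpha\in\R^s .
\end{equation}

Every $f$ in the span of the features has $f(\be_j)=\alpha^\top\xi_j$ for some $\alpha\in\R^s$. By \eqref{eq:kink},
\[
\cE(f)\ge\frac1{4N}\sum_{j=1}^N|\alpha^\top\xi_j-1| .
\]
If $\|\alpha\|\le1/(2\sqrt s)$, then $|\alpha^\top\xi_j|\le1/2$ for all $j$, and so $\cE(f)\ge1/8$. Otherwise we pair consecutive terms and use the triangle inequality and \eqref{eq:spread}:
\[
\cE(f)\ge\frac1{4N}\sum_{j=1}^{N/2}|\alpha^\top\zeta_j|\ge\frac{\|\alpha\|}{64}\ge\frac1{128\sqrt s}. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:smooth}}
\begin{proof}
Let $z(x)=\E[l'(y,\fH(x))\mid x]$, where the derivative is in the second argument, so that $|z|\le M$. The function $Lz$ is bounded and lies in $\mathcal H$. Differentiating the risk at its minimizer $\fH$ in the direction $Lz$ gives $\langle z,Lz\rangle=0$. It follows that $\langle z,\fH\rangle=\langle L^{1/2}z,g_0\rangle=0$ and, by \eqref{eq:basic}, that $\E\langle z,\psi_i\rangle^2=0$. So almost surely $z$ is orthogonal to $\fH$ and to every feature. The linear term in the Taylor expansion of the risk therefore vanishes, which leaves
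\[
\cE(\Psi_s\beta_0)\le\tfrac{M'}2\,\|\Psi_s\beta_0-\fH\|^2 .
\]

Condition on the features as in Appendix~\ref{app:main}. Let $J(\beta)=\E[l_{\Psi_s\beta}]+\lambda\|\beta\|^2$, let $J_n$ be its empirical version, and let $\beta_1$ minimize $J$. By \eqref{eq:approx},
\[
J(\beta_1)\le J(\beta_0)\le\E[l_{\fH}]+\max\{2M',4\}\,R_0^2\,\lambda .
\]
What remains is the standard estimate for strongly convex objectives \citep[cf.][]{sridharan2009fast}. Apply \eqref{eq:dev} with this $\beta_1$ and $\rho=\varepsilon_n/\lambda$. On the sphere $\|\beta-\beta_1\|=\rho$, strong convexity gives $J(\beta)-J(\beta_1)\ge\lambda\rho^2=\rho\,\varepsilon_n$, and hence $J_n(\beta)\ge J_n(\beta_1)$. Since $J_n$ is strictly convex, its minimizer $\tilde\beta^\lambda$ lies in the ball of radius $\rho$ around $\beta_1$. Using \eqref{eq:dev} at $\tilde\beta^\lambda$, we conclude that
\[
\E[l_{\tilde f^\lambda}]\le J(\tilde\beta^\lambda)\le J(\beta_1)+\varepsilon_n^2/\lambda . \qedhere
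\]
\end{proof}

\section{Rademacher Bound}
For completeness we include the textbook deviation bound for linear classes \citep{bartlett2002rademacher}, which the earlier proofs also use. Its three scalar ingredients are Lemmas~26.2, 26.9 and~26.4 of \citet{shalev2014understanding}.

\begin{lma}\label{lma:rade}
Let $\phi$ be a fixed map into $\R^s$ with $\|\phi(x)\|\le B$, and let $l$ satisfy A.2. Fix $\beta_1\in\R^s$, $\rho>0$ and $\eta\in(0,1)$. With probability at least $1-\eta$ over $n$ i.i.d.\ examples,
\[
\sup_{\|\beta-\beta_1\|\le\rho}(\E-\E_n)\big[l_{\phi^\top\beta}-l_{\phi^\top\beta_1}\big]\le\frac{\rho MB\,\big(2+\sqrt{2\log(1/\eta)}\big)}{\sqrt n}.
\]
\end{lma}
\begin{proof}
Call the supremum $S$, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Symmetrization and the contraction inequality give
\[
\E S\le\frac{2M}n\,\E\sup_{\|u\|\le\rho}\sum_{i=1}^n\sigma_i\,\phi(x_i)^\top u=\frac{2M\rho}n\,\E\Big\|\sum_{i=1}^n\sigma_i\phi(x_i)\Big\|\le\frac{2\rho MB}{\sqrt n}.
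\]
Changing one example changes $S$ by at most $c=2\rho MB/n$. By McDiarmid's inequality, $S\le\E S+c\sqrt{n\log(1/\eta)/2}$ with probability at least $1-\eta$.
\end{proof}

\end{document}
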